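# Fourth-Power Convergence of Projection-Free Optimization for Smooth Convex Losses over Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an $L$-smooth convex function over an $\alpha$-strongly convex set that is accessed through a linear optimization oracle. We give a deterministic method that reaches error $\epsilon$ with $O((L/(\alpha^2\epsilon))^{1/4})$ linear oracle calls and $O((L/(\alpha^2\epsilon))^{1/2})$ gradients. The constants are absolute, and both bounds are optimal in $L$, $\alpha$ and $\epsilon$. Earlier dimension-free bounds for convex losses need order $\epsilon^{-1/2}$ oracle calls. The order $\epsilon^{-1/4}$ was known only for strongly convex losses, with a constant that grows with the condition number. For those losses we remove this dependence and keep the gradient count of Nesterov's method. The results extend to uniformly convex sets.

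## 1 Introduction

Projected gradient methods solve a projection problem at every step. For many constraint sets this costs far more than optimizing a linear function over the set.

**Projection-free optimization** — The Frank-Wolfe (FW) method (Frank and Wolfe 1956) and its variants access the set only through linear optimization. On general convex sets they need $\Theta(1/\epsilon)$ oracle calls (Jaggi 2013; Lan 2013). For strongly convex sets, the main theorem of Rector-Brooks, Wang, and Mozafari (2019) states that randomly perturbed Primal Averaging (PA) has error $O(dL/(\alpha^2\delta^2t^2))$ with probability $1-\delta$. Here $d$ is the dimension, and the method uses $t$ gradients and $t$ oracle calls. More recently, Pokutta (2026b) and Grimmer and Liu (2026) obtained fourth-power convergence, but only for strongly convex losses.

We show that the curvature of the set alone gives fourth-power convergence in the number of linear oracle calls.

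| | Constraint set | Linear oracle calls | Gradients |
|---|---|---|---|
| **Convex loss** | | | |
| This paper | Strongly convex | $(L/(\alpha^2\epsilon))^{1/4}$ | $\sqrt{LD^2/\epsilon}\,\log\frac{4}{\alpha D}$ |
| Rector-Brooks et al. (2019), as stated | Strongly convex | $\sqrt{dL/\epsilon}/(\alpha\delta)$ | $\sqrt{dL/\epsilon}/(\alpha\delta)$ |
| Wang et al. (2024) | Strongly convex squared gauge | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ |
| Lan and Zhou (2016) | Convex | $LD^2/\epsilon$ | $\sqrt{LD^2/\epsilon}$ |
| **Strongly convex loss** | | | |
| This paper | Strongly convex | $(L/(\alpha^2\epsilon))^{1/4}$ | $\sqrt\kappa\log(LD^2/\epsilon)$ |
| Pokutta (2026b), small $\epsilon$ | Strongly convex | $(\alpha D)^{-3}\kappa^{3/8}(L/(\alpha^2\epsilon))^{1/4}$ | $\sqrt\kappa\log(1/\epsilon)$ |
| Grimmer and Liu (2026), $\kappa=1$ only | Strongly convex | $(L/(\alpha^2\epsilon))^{1/4}$ | $1$ |

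*Table 1: Orders of the number of calls needed for error $\epsilon$. Here $D$ is the diameter of the set and $\kappa$ is the condition number of the loss.*

Our contributions are the following (see Table 1).

1. For every smooth convex loss, we attain the optimal number of linear oracle calls. The number of gradients is simultaneously optimal up to the factor $\log(4/(\alpha D))$, which does not depend on $\epsilon$ (Theorem 1).
2. For strongly convex losses, the fourth-power rate holds with an absolute constant (Theorem 2). Pokutta (2026b) left open whether the dependence of his constant on $\kappa$ and $\alpha D$ is optimal. We show that both can be removed.
3. For uniformly convex sets of order $q$, we obtain the optimal oracle count $O(\epsilon^{-(q-1)/(q+2)})$, again without strong convexity of the loss (Theorem 3).

## 2 Related Work

We compare with methods intended for high dimension and leave aside cutting-plane methods.

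**Convex losses** — FW converges linearly on strongly convex sets if the gradient is bounded away from zero (Levitin and Polyak 1966). Without that assumption its error is $o(1/t)$ (Pokutta 2026a). Abernethy et al. (2018) introduced regularization by the squared gauge of the set. When this function is strongly convex, it gives error $O(1/t^2)$ for smooth convex losses (Wang, Abernethy, and Levy 2024).

Rector-Brooks et al. (2019) use a perturbation to keep the gradient away from zero. The lower bound in the proof of their Lemma 2 is proportional to the perturbation size, which is at most $\epsilon/(4D)$, and this factor is then dropped. We compare with their theorem as stated and do not use it.

**Strongly convex losses** — Garber and Hazan (2015) proved the rate $O(1/t^2)$ for FW, and Halbey et al. (2026) showed that it is tight for that method. Pokutta (2026b) computes projections by an accelerated method in the dual. After a sufficiently large number $n$ of calls, his error is at most
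$$C\left(1+\frac{128}{(\alpha D)^3}\right)^4\kappa^{3/2}\frac{L}{\alpha^2n^4}.\tag{1}$$
He also proves lower bounds and treats uniformly convex sets. As he reports, Grimmer and Liu (2026, version 3) concurrently obtained $O(L/(\alpha^2n^4))$ for $\kappa=1$. These are the closest results to ours. Applying (1) to a regularized convex loss, with $\kappa\approx LD^2/\epsilon$, gives a leading term of order $\epsilon^{-5/8}$ in the number of calls.

**Techniques** — We take the idea of accelerating on the support function from Pokutta (2026b). Querying two oracles at different frequencies is the idea of sliding (Lan 2016; Lan and Zhou 2016). Kovalev and Borodich (2024) separate the oracle counts for smooth saddle-point problems with bilinear coupling. That setting does not cover ours, because a support function is not smooth at the origin.

We also use the be-the-leader summation (Kalai and Vempala 2005), averaging of quadratics (Drusvyatskiy, Fazel, and Roy 2018), and smoothness up to an additive error (Devolder, Glineur, and Nesterov 2014). Our main new step turns a dual query near the origin into progress toward feasibility.

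## 3 Background

### 3.1 Preliminaries

All norms are Euclidean. The set $\Omega\subset\mathbb R^d$ is compact and convex with diameter $D>0$, and a point $w_0\in\Omega$ is given. The linear oracle returns
$$\mathcal O(y)\in\arg\max_{v\in\Omega}\langle y,v\rangle .$$

**Definition 1 (Uniformly and strongly convex sets).** Let $\alpha>0$ and $q\ge2$. The set $\Omega$ is $(\alpha,q)$-uniformly convex if, for all $u,v\in\Omega$ and $\vartheta\in[0,1]$, it contains the ball of radius $\vartheta(1-\vartheta)\frac\alpha2\|u-v\|^q$ around $\vartheta u+(1-\vartheta)v$. For $q=2$ it is called $\alpha$-strongly convex.

An $\alpha$-strongly convex set has $\alpha D\le2$ (Lemma 1).

**Definition 2 (Smooth convex losses).** A differentiable $f:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, where $0\le\mu\le L$, if for all $u,x\in\mathbb R^d$,
$$\tfrac\mu2\|u-x\|^2\le f(u)-f(x)-\langle\nabla f(x),u-x\rangle\le\tfrac L2\|u-x\|^2 .$$

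The case $\mu=0$ is plain convexity. For $\mu>0$ we put $\kappa=L/\mu$. We write $w^*$ for a minimizer of $f$ over $\Omega$, and $f^*=f(w^*)$.

As in Pokutta (2026b), the method knows $L,\mu,\alpha,D$, may evaluate $\nabla f$ anywhere, and must return a point of $\Omega$. The letter $C$ denotes absolute constants.

### 3.2 A Limit on Frank-Wolfe Variants

FW, PA and conditional gradient sliding evaluate gradients only at convex combinations of $w_0$ and earlier oracle answers. No deterministic method of this kind can improve on $\epsilon^{-1/2}$ oracle calls.

To see this, recall the classical lower bound: in sufficiently high dimension, a deterministic method needs
$$\text{at least a constant multiple of }\sqrt{LD^2/\epsilon}\tag{2}$$
first-order queries to minimize $L$-smooth convex quadratics over a known ball of diameter $D$ (Nemirovsky and Yudin 1983; Nemirovsky 1992). The gradient of a quadratic is affine. A method of the above kind with $n$ oracle calls can therefore be simulated with $n+1$ first-order queries, made at $w_0$ and at the $n$ answers.

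Our method accordingly evaluates gradients at points that may be infeasible. Its output is still a convex combination of $w_0$ and oracle answers.

## 4 Optimal Oracle Rate for Smooth Convex Functions

### 4.1 Coupled Averaging (CA)

CA runs two accelerated methods on a common time interval $[0,1]$. The primal method works on $f$ and takes $N$ steps. The dual method works on the support function of $\Omega$ and takes $T$ steps. Both use the averaging weights of PA.

The inputs are $z_0,\pi_0\in\mathbb R^d$, weights $b,c>0$, and a threshold $r>0$. Put
$$\Lambda=(\alpha cr/2)^{-1/2},\qquad \beta=\alpha r/2,\tag{3}$$
and let $N=\lceil2\sqrt{L/b}\,\rceil$ and $T=\lceil2\Lambda\rceil$. The two time grids are
$$s_k=\frac{k(k+1)}{N(N+1)},\quad \sigma_k=s_k-s_{k-1},\qquad t_i=\frac{i(i+1)}{T(T+1)},\quad \tau_i=t_i-t_{i-1}.$$
They satisfy
$$\sigma_k^2/s_k\le 4/N^2\le b/L,\qquad \tau_i^2/t_i\le4/T^2\le\Lambda^{-2}.\tag{4}$$

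CA builds piecewise constant functions $x,p,\xi,g,v$ of time. It keeps the integrals $X(s)=\int_0^sx$, $P(s)=\int_0^sp$ and $V(s)=\int_0^sv$, together with
$$z(s)=z_0-\frac1b\int_0^s(g+p),\qquad \pi(s)=\pi_0+\frac{X(s)-V(s)}c.\tag{5}$$
We abbreviate $z_k=z(s_k)$ and $\pi_i=\pi(t_i)$.

**Algorithm 1: Coupled Averaging, $\mathrm{CA}(z_0,\pi_0,b,c,r)$**

Visit the points $s<1$ of the union of the two grids in increasing order, and perform steps 1–3 at each.

1. If $s=t_{i-1}$, form $y_i=(P(t_{i-1})+\tau_i\pi_{i-1})/t_i$. If $\|y_i\|<r$, *stop early*: set $n=i-1$ and go to step 4. Otherwise set $v=v_i:=\mathcal O(y_i)$ on $[t_{i-1},t_i)$.
2. If $s=s_{k-1}$, set $\xi=\xi_k:=(X(s_{k-1})+\sigma_kz_{k-1})/s_k$ and $g=g_k:=\nabla f(\xi_k)$ on $[s_{k-1},s_k)$.
3. Until the next grid point, with the current indices $k$ and $i$, let $(x,p)$ solve
$$x=z_{k-1}-\frac{\sigma_k}b(g_k+p),\qquad p=\pi_{i-1}+\frac{\tau_i}c(x-v_i).\tag{6}$$
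4. After the sweep, define an average of sequences $a_0,\dots,a_n$. If there was no early stop, put $n=T$ and $\mathsf A[a_i]=a_T$. After an early stop, put
$$\mathsf A[a_i]=\frac1{t_{n+1}}\Big(\sum_{i=1}^n\tau_ia_i+\tau_{n+1}a_n\Big).$$
5. With $v_0=w_0$, return
$$\theta=\mathsf A[t_i],\quad \hat X=\mathsf A[X(t_i)],\quad \hat V=\mathsf A[V(t_i)],\quad \hat b=b+\theta(\mu+\beta),$$
$$\hat z=\frac1{\hat b}\,\mathsf A\Big[b\,z(t_i)+\mu\int_0^{t_i}\xi+\beta t_iv_i\Big].$$

In each coordinate, (6) is a $2\times2$ linear system with determinant $1+\sigma_k\tau_i/(bc)>0$. Each grid point thus costs $O(d)$ arithmetic operations.

The early stop handles the nonsmoothness at the origin. By (5), each $\pi_i$ records the discrepancy between the primal trajectory and a feasible one. The query $y_{n+1}$ is an average of the $\pi_i$. If it is small, the same average of past states is nearly feasible.

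### 4.2 The Full Method

The full method keeps a point $x$ of low loss and a feasible point $w$. It repeatedly doubles a penalty on $\|x-w\|^2$. This solves the problem unless $\nabla f(w^*)$ is large. In that case the dual queries can be kept away from the origin, and a final phase halves the error with each run of CA.

**Algorithm 2: The full method**

Set $\eta=\epsilon/54$, $\nu=\eta/D^2$, $J=\lceil\log_2(256L/\nu)\rceil$, $b=\mu+\nu$, and $w=z=w_0$.

1. *Warm start.* Let $F=f+\frac\nu2\|\cdot-w_0\|^2$. Repeat the following $1+\lceil\log_2(b/\nu)\rceil$ times.
   - Run only the primal part of CA on $F$ from $z_0=z$. That is, use step 2 and the first equation of (6), with $p\equiv0$ and with $L+\nu$ in place of $L$.
   - Set $z\leftarrow\frac12\big(z(1)+\int_0^1\xi\big)$. Set $x\leftarrow X(1)$ after the first run, and $x\leftarrow\frac12(x+X(1))$ after later runs.
2. *Penalty phase.* For $j=0,\dots,J-1$, set
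$$c_j=2^{-j}/\nu,\qquad \omega_j=\min\{j+1,J-j\}^{-2},\qquad r_j=\sqrt{\omega_j\eta/c_j}.$$
Run $\mathrm{CA}(z,(x-w)/c_j,b,c_j,r_j)$ and update
$$x\leftarrow\frac{x+\hat X}{1+\theta},\quad w\leftarrow\frac{w+\hat V}{1+\theta},\quad z\leftarrow\frac{\hat b\hat z+\theta\nu w_0}{\hat b+\theta\nu},\quad b\leftarrow\frac{\hat b+\theta\nu}{1+\theta}.$$
3. *Test.* Set $h=\|\nabla f(w)\|^2/(25L)$. If $h>LD^2/2$, set $w\leftarrow\mathcal O(-\nabla f(w))$ and $h\leftarrow LD^2/2$.
4. *Final phase.* While $h>\epsilon$, run
$$\mathrm{CA}\Big(w,\ -\nabla f(w),\ \max\Big\{\frac h{8D^2},\frac\mu{16}\Big\},\ \frac1{16L},\ \frac{\sqrt{Lh}}2\Big)$$
and set $w\leftarrow\hat V$ and $h\leftarrow h/2$.
5. Return $w$.

If $\epsilon>LD^2/2$, the point $\mathcal O(-\nabla f(w_0))$ already has error at most $\epsilon$ (Lemma 5), so we exclude this case. All proofs are in Appendix A.

**Theorem 1.** *Let $\Omega$ be $\alpha$-strongly convex with diameter $D$, let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, and let $0<\epsilon\le LD^2/2$. Algorithm 2 with $\mu=0$ returns $w\in\Omega$ with $f(w)-f^*\le\epsilon$. It uses at most*
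$$C\Big(\frac L{\alpha^2\epsilon}\Big)^{1/4}\ \text{linear oracle calls}\qquad\text{and}\qquad C\sqrt{\frac{LD^2}\epsilon}\,\log\frac4{\alpha D}\ \text{gradients}.$$

Since $D\log(4/(\alpha D))\le2/\alpha$, Theorem 1 gives error $O(L/(\alpha^2t^2))$ from $t$ gradients and only $O(\sqrt t)$ oracle calls. Compared with the bound stated for PA, the dimension and the failure probability disappear, and the oracle count falls to its square root. The output is a convex combination of $O(\sqrt t)$ points.

The oracle count is optimal. Pokutta (2026b, Theorem 3.2) proves the following for every $n$ and all $L,\alpha,D>0$ with $\alpha D<2$. There are a fixed $L$-smooth convex quadratic and a distribution over $\alpha$-strongly convex sets of diameter $D$, in dimension $64(n+1)+2$, on which every randomized method with $n$ calls and feasible output has expected error at least
$$c_{\rm lb}\,L\min\Big\{\frac{D^2}{(n+1)^2},\frac{(1-\alpha D/2)^3}{\alpha^2(n+1)^4}\Big\},$$
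where $c_{\rm lb}>0$ is absolute. The quadratic is known to the method, so extra gradients do not help. Our oracle count is thus tight up to an absolute constant whenever $\alpha D\le1$ and $\epsilon\le L\alpha^2D^4$.

A ball of diameter $D\le2/\alpha$ is $\alpha$-strongly convex. By (2), our gradient count is therefore optimal among deterministic methods up to the factor $\log(4/(\alpha D))$. Taking $D=2/\alpha$ shows that it is optimal as a function of $L,\alpha,\epsilon$.

## 5 Smooth Strongly Convex Functions

Strong convexity of the loss lowers the number of gradients and leaves the oracle bound unchanged.

**Theorem 2.** *In the setting of Theorem 1, let $f$ also be $\mu$-strongly convex with $\mu>0$. Algorithm 2 returns $w\in\Omega$ with $f(w)-f^*\le\epsilon$ using at most $C(L/(\alpha^2\epsilon))^{1/4}$ linear oracle calls and $C\sqrt\kappa\log(LD^2/\epsilon)$ gradients. Consequently, for every $n\ge C\sqrt\kappa\log(2\kappa)$, a total of $n$ calls to the two oracles suffices for*
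$$f(w)-f^*\le\frac{CL}{\alpha^2n^4}.$$

Theorem 2 removes both $\kappa^{3/2}$ and $(1+128/(\alpha D)^3)^4$ from (1). Its gradient count has the order of Nesterov's method with exact projections.

## 6 Uniformly Convex Constraint Sets

For $(\alpha,q)$-uniformly convex sets, the only change is to replace (3) by
$$\Lambda=\Big(\frac\alpha2(cr)^{q-1}\Big)^{-2/(q+2)},\qquad\beta=cr^2\Big(\frac\alpha{2cr}\Big)^{2/q}.\tag{7}$$
This agrees with (3) when $q=2$.

**Theorem 3.** *Let $\Omega$ be $(\alpha,q)$-uniformly convex with diameter $D$. Let $f$ be $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, and let $0<\epsilon\le LD^2/2$. Algorithm 2 with (7) returns $w\in\Omega$ with $f(w)-f^*\le\epsilon$. It uses at most*
$$C\alpha^{-2/(q+2)}\Big(\frac L\epsilon\Big)^{(q-1)/(q+2)}\ \text{linear oracle calls}$$
*and at most*
$$C\sqrt{\frac{LD^2}\epsilon}\Big(q^2+\log\frac2{\alpha D^{q-1}}\Big)\ \text{gradients}.$$
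*If $\mu>0$, the number of gradients is also at most $C\sqrt\kappa\log(LD^2/\epsilon)$.*

Pokutta (2026b, Theorem 3.4) obtained this exponent of $\epsilon$ for $\mu>0$, with a constant depending on $\kappa$, $q$ and $\alpha D^{q-1}$. In our normalization, he also shows that when $\alpha(2D)^{q-1}\le1$, the worst-case expected error after $n$ calls is at least
$$c_qL\min\big\{D^2/(n+1),\ (\alpha^2(n+1)^{q+2})^{-1/(q-1)}\big\}$$
for a fixed quadratic loss and some $c_q>0$. In that range and for small $\epsilon$, our oracle count is optimal up to a factor depending only on $q$.

## 7 Conclusion

Over strongly convex sets, smooth convex losses can be minimized with the same order of linear oracle calls as a single Euclidean projection, namely $\epsilon^{-1/4}$. In our bounds, the conditioning of the loss affects only the number of gradients. The results are theoretical and use the Euclidean norm. We do not know whether the factor $\log(4/(\alpha D))$ in the gradient count can be removed while the oracle count stays optimal.

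## Appendix A: Proofs

### A.1 Proof of Theorem 1

Lemmas 1–4 analyze one run of CA. Lemmas 5–7 show that Algorithm 2 is correct, and Lemma 8 counts its calls. We prove them for all $q\ge2$ and $\mu\ge0$, using (7), so that they also serve for Theorems 2 and 3.

We read $s f(X/s)$ as $0$ at $(s,X)=(0,0)$. This function is jointly convex on $\{s>0\}\cup\{(0,0)\}$.

**Lemma 1.** *We have $\frac\alpha2D^{q-1}\le1$. Moreover, let $\|y\|\ge r$, $v=\mathcal O(y)$, $\rho>0$ and $\gamma=\frac\alpha2r\rho^{q-2}$. Then for all $u\in\Omega$ and $y'\in\mathbb R^d$,*
$$\langle y',u-v\rangle+\frac\gamma2\|v-u\|^2\le\frac{\|y'-y\|^2}{2\gamma}+\gamma\rho^2 .$$

*Proof.* Let $v$ maximize $\langle y,\cdot\rangle$ over $\Omega$. The maximum over the ball in Definition 1 is at most $\langle y,v\rangle$. Dividing this inequality by $\vartheta$ and letting $\vartheta\to0$ gives
$$\langle y,v-u\rangle\ge\tfrac\alpha2\|y\|\|v-u\|^q.$$
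If $\|v-u\|=D$, then $v$ is a maximizer for $y=v-u$, which proves the first claim.

For the second, note that $a^q\ge\rho^{q-2}(a^2-\rho^2)$ for all $a\ge0$. Hence $\langle y,u-v\rangle\le-\gamma\|v-u\|^2+\gamma\rho^2$. Now add
$$\langle y'-y,u-v\rangle\le\frac{\|y'-y\|^2}{2\gamma}+\frac\gamma2\|v-u\|^2.\qquad\square$$

**Lemma 2 (Primal part).** *Let $p$ be any piecewise constant function, and let $x$ satisfy the first equation of (6). For every $u\in\mathbb R^d$ and every time $s$ reached,*
$$H(s):=s\Big(f\Big(\frac{X(s)}s\Big)-f(u)\Big)+\frac b2\|z(s)-u\|^2+\frac\mu2\int_0^s\|\xi-u\|^2$$
*satisfies $H(s)\le\frac b2\|z_0-u\|^2+\int_0^s\langle p,u-x\rangle$.*

*Proof.* It suffices to show $H(s)\le H(s_{k-1})+\int_{s_{k-1}}^s\langle p,u-x\rangle$ for $s\in(s_{k-1},s_k]$.

Let $\varphi=(s-s_{k-1})/\sigma_k$, let $a$ be the mean of $x$ over $[s_{k-1},s]$, and put $\tilde X=X(s_{k-1})+\sigma_ka$. By (5) and (6),
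$$(s,X(s),z(s))=(1-\varphi)\,(s_{k-1},X(s_{k-1}),z_{k-1})+\varphi\,(s_k,\tilde X,a).$$
Convexity gives $H(s)\le(1-\varphi)H(s_{k-1})+\varphi\tilde H$, where
$$\tilde H=s_k\big(f(\tilde X/s_k)-f(u)\big)+\frac b2\|a-u\|^2+\frac\mu2\int_0^{s_k}\|\xi-u\|^2 .$$

Let $\ell$ be the linearization of $f$ at $\xi_k$. Since $\tilde X/s_k-\xi_k=\sigma_k(a-z_{k-1})/s_k$, smoothness, (4) and $\ell\le f$ give
$$s_kf(\tilde X/s_k)\le s_{k-1}f\big(X(s_{k-1})/s_{k-1}\big)+\sigma_k\ell(a)+\frac b2\|a-z_{k-1}\|^2 .$$
Also $\ell(a)\le f(u)-\frac\mu2\|\xi_k-u\|^2+\langle g_k,a-u\rangle$. Therefore
$$\begin{aligned}\tilde H-H(s_{k-1})&\le\sigma_k\langle g_k,a-u\rangle+\frac b2\big(\|a-z_{k-1}\|^2+\|a-u\|^2-\|z_{k-1}-u\|^2\big)\\&=\langle\sigma_kg_k+b(a-z_{k-1}),\,a-u\rangle .\end{aligned}$$

The last expression is convex in $a$. By (6), its value at $x(s')$ is $\sigma_k\langle p(s'),u-x(s')\rangle$. Jensen's inequality thus bounds it by $\varphi^{-1}\int_{s_{k-1}}^s\langle p,u-x\rangle$, which proves the claim. $\square$

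**Lemma 3 (Dual part).** *Suppose $cr\le D$. Then $\Lambda\ge1$, and for all $u\in\Omega$ and $0\le i\le n$,*
$$\int_0^{t_i}\langle p,u-x\rangle+\frac c2\|\pi_i\|^2+\frac{\beta t_i}2\|v_i-u\|^2\le\frac c2\|\pi_0\|^2+3cr^2 .$$

*Proof.* The first claim of Lemma 1 gives $\Lambda\ge1$. The case $i=0$ is trivial, so let $i\ge1$.

By (5) and (6), $\pi_l$ is the mean of $p$ over $[t_{l-1},t_l]$. With $P_l=P(t_l)$, we therefore have
$$P_l-P_{l-1}=\tau_l\pi_l,\qquad P_l/t_l-y_l=\tau_l(\pi_l-\pi_{l-1})/t_l .$$

We use Lemma 1 with two radii.

- For $\rho_1=cr\sqrt\Lambda$, we get $\gamma_1=1/(c\Lambda^2)$ and $\gamma_1\rho_1^2=cr^2/\Lambda$.
- For $\rho_2=(2cr/\alpha)^{1/q}=cr\Lambda^{(q+2)/(2q)}$, we get $\gamma_2=\beta$ and $\gamma_2\rho_2^2=cr^2$.

Since $\rho_2\ge\rho_1$, we have $\gamma_2\ge\gamma_1$. So (4) gives $\tau_l^2/t_l\le c\gamma_m$ for $m=1,2$. Apply Lemma 1 with $y=y_l$ and $y'=P_l/t_l$, and multiply by $t_l\le1$. For $1\le l\le n$ and $u'\in\Omega$, this gives
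$$\langle P_l,u'-v_l\rangle+\frac{\gamma_mt_l}2\|v_l-u'\|^2\le\frac c2\|\pi_l-\pi_{l-1}\|^2+\gamma_m\rho_m^2.\tag{8}$$

Summation by parts gives
$$\sum_{l=1}^i\tau_l\langle\pi_l,u-v_l\rangle=\langle P_i,u-v_i\rangle+\sum_{l=1}^{i-1}\langle P_l,v_{l+1}-v_l\rangle .$$
Use (8) with $m=2$ for the first term and $m=1$ for the others. Since $i-1\le T-1\le2\Lambda$,
$$\sum_{l=1}^i\tau_l\langle\pi_l,u-v_l\rangle+\frac{\beta t_i}2\|v_i-u\|^2\le\frac c2\sum_{l=1}^i\|\pi_l-\pi_{l-1}\|^2+3cr^2.\tag{9}$$

On $[t_{l-1},t_l)$ we have $x=v_l+\frac c{\tau_l}(p-\pi_{l-1})$. By Jensen's inequality,
$$\begin{aligned}\int_{t_{l-1}}^{t_l}\langle p,u-x\rangle&\le\tau_l\langle\pi_l,u-v_l\rangle-c\langle\pi_l,\pi_l-\pi_{l-1}\rangle\\&=\tau_l\langle\pi_l,u-v_l\rangle-\frac c2\big(\|\pi_l\|^2-\|\pi_{l-1}\|^2+\|\pi_l-\pi_{l-1}\|^2\big).\end{aligned}$$
Sum over $l\le i$ and apply (9). $\square$

When Lemmas 2 and 3 are added, the coupling integral cancels. For $u\in\Omega$ and $0\le i\le n$,
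$$H(t_i)+\frac c2\|\pi_i\|^2+\frac{\beta t_i}2\|v_i-u\|^2\le\frac b2\|z_0-u\|^2+\frac c2\|\pi_0\|^2+3cr^2.\tag{10}$$

**Lemma 4 (One run of CA).** *Suppose $cr\le D$, and put $\hat\pi=\pi_0+(\hat X-\hat V)/c$.*

*(a) We have $\theta\in[0,1]$ and $\hat V\in\theta\Omega$. Moreover, $\theta=1$ or $\|\hat\pi\|<r$.*

*(b) For all $u\in\Omega$,*
$$\theta\big(f(\hat X/\theta)-f(u)\big)+\frac c2\|\hat\pi\|^2+\frac{\hat b}2\|\hat z-u\|^2\le\frac b2\|z_0-u\|^2+\frac c2\|\pi_0\|^2+3cr^2 .$$

*(c) The run uses at most $3\Lambda$ oracle calls and $3+3\sqrt{L\theta/b}$ gradients.*

*Proof.* The average $\mathsf A$ is a convex combination, $V(t_i)\in t_i\Omega$, and $\hat\pi=\mathsf A[\pi_i]$ by (5). Without an early stop, $\theta=1$. After an early stop, $\hat\pi=y_{n+1}$. This proves (a).

For (b), apply $\mathsf A$ to (10). Then use the joint convexity of $sf(X/s)$ and the convexity of the squared norm.

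For (c), there are at most $T\le3\Lambda$ oracle calls. The gradient $g_k$ is evaluated only if $s_{k-1}<t_n$, which implies
$$k\le1+(N+1)\sqrt{t_n}\le3+2\sqrt{Lt_n/b}.$$
Finally, $\sum_{i\le n}\tau_it_i\ge t_n^2/2$ implies $\theta\ge t_n/2$. $\square$

From now on, write $g^*=\nabla f(w^*)$ and $G=\|g^*\|$.

**Lemma 5.** *Let $w\in\Omega$, $x\in\mathbb R^d$, and $R(x,w)=f(x)-f^*-\langle g^*,x-w\rangle$.*

*(a) $\|\nabla f(w)-g^*\|^2\le2L(f(w)-f^*)$.*

*(b) $R(x,w)\ge0$ and $f(w)-f^*\le2R(x,w)+L\|x-w\|^2$.*

*(c) The point $w'=\mathcal O(-\nabla f(w))$ satisfies $f(w')-f^*\le LD^2/2$.*

*Proof.* The function $E(x)=f(x)-f^*-\langle g^*,x-w^*\rangle$ is nonnegative and $L$-smooth on $\mathbb R^d$. Hence $\|\nabla E\|^2\le2LE$. By optimality, $m:=\langle g^*,w-w^*\rangle\ge0$. We also have
$$f(w)-f^*=E(w)+m,\qquad R(x,w)=E(x)+m.$$
This proves (a) and $R\ge0$. The rest of (b) follows from
$$E(w)\le E(x)+\|\nabla E(x)\|\|x-w\|+\tfrac L2\|x-w\|^2\le2E(x)+L\|x-w\|^2 .$$
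For (c), smoothness, the choice of $w'$ and convexity give
$$f(w')\le f(w)+\langle\nabla f(w),w^*-w\rangle+LD^2/2\le f^*+LD^2/2.\qquad\square$$

**Lemma 6 (Penalty phase).** *After step 2 of Algorithm 2, we have $w\in\Omega$ and*
$$f(w)-f^*\le\max\{\epsilon,\ \|\nabla f(w)\|^2/(25L)\}.$$

*Proof.* Put $c_J=2^{-J}/\nu$, so that $\frac1{512L}<c_J\le\frac1{256L}$. For the state $(x,w,z,b)$ after $j$ rounds of the penalty phase, define
$$\Psi_j=f(x)-f^*+\frac{\|x-w\|^2}{2c_j}+\frac b2\|z-w^*\|^2 .$$
This quantity may be negative. We only need upper bounds on it.

*The warm start.* Let $\Phi=F(x)-F(w^*)+\frac b2\|z-w^*\|^2$, where $b=\mu+\nu$ is the strong convexity constant of $F$. Apply Lemma 2 to $F$ with $p\equiv0$. A run that replaces $z$ by $z^+$ satisfies
$$F(X(1))-F(w^*)+b\|z^+-w^*\|^2\le\tfrac b2\|z-w^*\|^2 .$$
Thus $\Phi\le bD^2/2$ after the first run. By convexity of $F$, each later run gives $\Phi^+\le\Phi/2$. At the end $\Phi\le\nu D^2/2=\eta/2$, and so
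$$\Psi_0=\Phi+\tfrac\nu2\|w^*-w_0\|^2\le\eta .$$

*One round.* Write $c=c_j$ and $r=r_j$, and mark the updated state by $+$. Since $cr=\sqrt{\omega_j2^{-j}}\,D\le D$, Lemma 4 applies. Part (a) gives $w^+\in\Omega$.

Because $c\pi_0=x-w$, we have $(1+\theta)(x^+-w^+)=c\hat\pi$. Under either alternative of Lemma 4(a),
$$(1+\theta)\frac{\|x^+-w^+\|^2}{2c_{j+1}}=\frac{c\|\hat\pi\|^2}{1+\theta}\le\frac c2\|\hat\pi\|^2+\frac c2r^2 .$$
By convexity,
$$(1+\theta)(f(x^+)-f^*)\le f(x)-f^*+\theta\big(f(\hat X/\theta)-f^*\big),$$
$$(1+\theta)\frac{b^+}2\|z^+-w^*\|^2\le\frac{\hat b}2\|\hat z-w^*\|^2+\frac{\theta\eta}2 .$$
Add these three bounds and use Lemma 4(b) with $u=w^*$. Since $cr^2=\omega_j\eta$,
$$(1+\theta)\Psi_{j+1}\le\Psi_j+\frac{\theta\eta}2+\frac72\omega_j\eta .$$
Induction gives $\Psi_j\le\eta\big(1+\frac72\sum_{l<j}\omega_l\big)$. As $\sum_l\omega_l\le\pi^2/3$, we conclude that $\Psi_J\le13\eta$.

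*The feasible point.* Let $\Delta=f(w)-f^*$ and $c=c_J$. We have $-\langle g^*,x-w\rangle\le cG^2+\|x-w\|^2/(4c)$ and $L\le1/(2c)$. Lemma 5(b) then gives
$$\Delta\le2\Psi_J+2cG^2\le26\eta+2cG^2 .$$
By Lemma 5(a), $G^2\le2\|\nabla f(w)\|^2+4L\Delta$. Since $c\le1/(256L)$,
$$\frac{31}{32}\Delta\le26\eta+\frac{\|\nabla f(w)\|^2}{64L}.$$
Hence $\Delta\le\epsilon/2+\|\nabla f(w)\|^2/(62L)$, which implies the claim. $\square$

**Lemma 7 (Final phase).** *Algorithm 2 returns $w\in\Omega$ with $f(w)-f^*\le\epsilon$.*

*Proof.* Let $h_0=\|\nabla f(w)\|^2/(25L)$ be the value first computed in step 3. If $h_0\le\epsilon$, then $w$ is returned unchanged and Lemma 6 applies.

Otherwise Lemma 6 gives $f(w)-f^*\le h_0$, and Lemma 5(a) gives
$$G\ge(5-\sqrt2)\sqrt{Lh_0}\ge3\sqrt{Lh_0}.$$
By Lemma 5(c), after step 3 we have $w\in\Omega$ and $f(w)-f^*\le h\le\min\{h_0,LD^2/2\}$. We show that each pass through step 4 preserves these properties.

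Here $cr=\sqrt{h/L}/32\le D$, so (10) holds. By Lemma 5(a), $\|\pi_0+g^*\|^2\le2Lh$. Also $\|w-w^*\|\le D$ and $\frac\mu2\|w-w^*\|^2\le h$. Hence each of
$$\tfrac c2\|\pi_0+g^*\|^2,\qquad\tfrac b2\|w-w^*\|^2,\qquad3cr^2$$
is at most $h/16$.

For $1\le i\le n$, put $\bar x_i=X(t_i)/t_i$ and $\bar v_i=V(t_i)/t_i\in\Omega$. By (5), $t_i(\bar x_i-\bar v_i)=c(\pi_i-\pi_0)$. Take $u=w^*$ in (10), drop nonnegative terms, and complete the squares. This gives
$$t_iR(\bar x_i,\bar v_i)+\frac c2\|\pi_i+g^*\|^2\le\frac c2\|\pi_0+g^*\|^2+\frac b2\|w-w^*\|^2+3cr^2\le\frac{3h}{16}.\tag{11}$$
Since $R\ge0$, we get $\|\pi_i+g^*\|\le\sqrt{6Lh}$ for $0\le i\le n$. Every convex combination of these $\pi_i$ has norm at least $(3-\sqrt6)\sqrt{Lh}>r$. The run therefore cannot stop early, and $\hat V=\bar v_T\in\Omega$.

Finally, $\|\bar x_T-\bar v_T\|=c\|\pi_T-\pi_0\|\le c(\sqrt6+\sqrt2)\sqrt{Lh}$, so $L\|\bar x_T-\bar v_T\|^2\le h/16$. Lemma 5(b) and (11) give
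$$f(\hat V)-f^*\le\frac{6h}{16}+\frac h{16}\le\frac h2.\qquad\square$$

**Lemma 8 (Number of calls).** *Let $e=\frac{q-1}{q+2}$ and $\chi=\frac\alpha2D^{q-1}\le1$. Algorithm 2 makes at most $C\alpha^{-2/(q+2)}(L/\epsilon)^e$ oracle calls. It evaluates at most $C\sqrt{LD^2/\epsilon}\,(q^2+\log(1/\chi))$ gradients, and at most $C\sqrt\kappa\log(LD^2/\epsilon)$ if $\mu>0$.*

*Proof.* Step 3 costs a constant number of calls. Each stated bound absorbs this, because $\epsilon\le LD^2/2$ and $\chi\le1$.

*Oracle calls.* By Lemma 4(c), a run of CA makes at most $3(2/\alpha)^{2/(q+2)}(cr)^{-2e}$ calls. In round $j=J-m$ of the penalty phase,
$$(c_jr_j)^2=\omega_j\eta c_j\ge\frac{2^m}{m^2}\cdot\frac\epsilon{54\cdot512\,L}.$$
Since $\frac14\le e<1$, the sum $\sum_{m\ge1}(m^22^{-m})^e$ is bounded by an absolute constant. In the final phase, $(cr)^2=h/(1024L)$, and $h>\epsilon$ halves after each run. These costs form a geometric series. Both phases thus obey the stated bound, and the warm start makes no oracle calls.

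*Gradients in the warm start and the final phase.* The warm start uses
$$O\Big(\sqrt{\frac L{\mu+\nu}}\,\log\frac{2(\mu+\nu)}\nu\Big)$$
gradients. This is $O(\sqrt{L/\nu})=O(\sqrt{LD^2/\epsilon})$. If $\mu>0$, it is also $O(\sqrt\kappa\log(LD^2/\epsilon))$.

A pass of the final phase uses $O(\sqrt{LD^2/h})$ gradients, and also $O(\sqrt\kappa)$ if $\mu>0$. There are at most $\log_2(LD^2/\epsilon)$ passes, and $h>\epsilon$ halves each time. Summing gives the same two bounds.

*Gradients in the penalty phase.* Let $b_j,\theta_j,\beta_j$ be the values of $b,\theta,\beta$ in round $j$, and put $B_j=\mu+\nu+\beta_j$. Then
$$b_0=\mu+\nu,\qquad b_{j+1}=\frac{b_j+\theta_jB_j}{1+\theta_j}.$$
With $a_j=b_j^{-1/2}$, Lemma 4(c) bounds the number of gradients by
$$3J+3\sqrt L\sum_{j<J}\sqrt{\theta_j}\,a_j,\qquad\text{where } J=O(\log(LD^2/\epsilon)).\tag{12}$$
Every $b_j$ is at least $\mu$. For $\mu>0$, (12) is therefore $O(\sqrt\kappa\log(LD^2/\epsilon))$.

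For the other bound we claim that
$$\sqrt{\theta_j}\,a_j\le2(a_j-a_{j+1})+8B_j^{-1/2}.\tag{13}$$

- If $\theta_jB_j\ge7b_j$, then $b_{j+1}\ge4b_j$. Hence $\sqrt{\theta_j}\,a_j\le a_j\le2(a_j-a_{j+1})$.
- Otherwise $\sqrt{\theta_j}\,a_j\le\sqrt{7/B_j}$, and $a_{j+1}\le a_j\sqrt{1+\theta_j}\le a_j+\sqrt{7/B_j}$. Then (13) follows from $3\sqrt7<8$.

Next, $c_jr_j^2=\omega_j\nu D^2$, $c_jr_j\le2^{-j/2}D$ and $\omega_j\ge(j+1)^{-2}$. So (7) gives $\beta_j\ge\nu(j+1)^{-2}(\chi^22^j)^{1/q}$, and hence
$$\sqrt{\nu/B_j}\le\min\big\{1,\ (j+1)(\chi^22^j)^{-1/(2q)}\big\}.$$
For $j\ge4\log_2(1/\chi)$, the second entry is at most $(j+1)2^{-j/(4q)}$. These terms sum to $O(q^2)$. Summing (13) now gives
$$\sum_{j<J}\sqrt{\theta_j}\,a_j\le2a_0+8\sum_{j<J}B_j^{-1/2}\le\frac C{\sqrt\nu}\big(q^2+\log(1/\chi)\big).$$
Substitute this into (12) and use $L/\nu=54LD^2/\epsilon$. $\square$

*Proof of Theorem 1.* Apply Lemmas 7 and 8 with $q=2$ and $\mu=0$. Then $e=1/4$ and $\chi=\alpha D/2\le1$, so $q^2+\log(1/\chi)\le C\log(4/(\alpha D))$. $\square$

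### A.2 Proof of Theorem 2

The error bound and the two counts follow from Lemmas 7 and 8 with $q=2$.

For the last claim, take $\epsilon=C_1L/(\alpha^2n^4)$, where the absolute constant $C_1\ge4$ is large enough that the oracle bound is at most $n/2$. If $\epsilon>LD^2/2$, two calls suffice by Lemma 5(c).

Otherwise run Algorithm 2. Since $\alpha D\le2$, we have $LD^2/\epsilon\le n^4$, so it uses $O(\sqrt\kappa\log n)$ gradients. This is at most $n/2$ once $n\ge C\sqrt\kappa\log(2\kappa)$ for a large enough absolute constant $C$. $\square$

### A.3 Proof of Theorem 3

Lemmas 7 and 8 hold for all $q\ge2$ and $\mu\ge0$. Lemma 7 gives feasibility and the error bound. Lemma 8, with $1/\chi=2/(\alpha D^{q-1})$, gives the stated counts. $\square$
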